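\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cp}{C_{\mathrm{pool}}}
\newcommand{\Ca}{C_{\mathrm{arm}}}
\newcommand{\Alrite}{\textsc{Alrite}}

\title{What a Second Latent Space Is Worth:\\ Tight Bounds on the Within-Sample Mirror-Twin Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lacombe and Sebag propose to estimate treatment effects with two latent spaces instead of one. Their training loss and their error bounds rest on the \emph{twin cost}, the mean squared latent distance from a sample to the nearest sample of the other arm. We determine, up to absolute constants, how much the second space can reduce this cost. The setting is within-sample: embeddings are arbitrary maps from the observed covariates to $\RR^k$, on top of which both outcome models must be $1$-Lipschitz.

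With $n$ samples, the largest possible gain is of order $n^{1/(k+1)}$. Two one-dimensional embeddings can beat every learned $k$-dimensional embedding by this factor, and any two $k$-dimensional embeddings can be merged into one at this price. With distinct covariates and arms of sizes $n_0\le n_1$, the largest gain is of order $\min\{(n_1/n_0)^{2/(k+2)},n_0^{2/k}\}$ if the cost is averaged within each arm, as in the training loss, and at most $2$ if it is averaged over all samples. We also quantify the role of overlap, and show that the exponent $1/(k+1)$ is the same for any fixed number of treatment levels.
\end{abstract}

\section{Introduction}

In the potential outcome framework, each individual reveals the outcome of one treatment only. The other outcome must be inferred from similar individuals in the other arm. Representation-based methods learn what ``similar'' means, usually through one embedding of the covariates shared by both arms \cite{JSS16,SJS17}.

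Lacombe and Sebag \cite{LS25} question this design. They observe that an embedding has two jobs: bringing each control sample close to a treated one, and bringing each treated sample close to a control one. Their method, \Alrite, gives each job its own latent space. They bound the Precision in Estimation of Heterogeneous Effect (PEHE) both for one latent space and for two. Both results are upper bounds, so they leave open whether two spaces can ever guarantee much more than one well-chosen space.

This paper answers that question for the geometric term of the bounds. We construct datasets on which no learner of a single $k$-dimensional embedding can come within a polynomial factor of two one-dimensional embeddings. We then give a procedure that merges any two embeddings into one of the same dimension, and whose loss matches the construction. The resulting rates identify what is needed for asymmetry to pay: a narrow latent space, together with either unbalanced arms or covariate values repeated within a single arm.

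The formal background is given below. Section~\ref{sec:sota} reviews related work. Section~\ref{sec:main} describes the merging procedure, states the results and discusses their scope. Proofs are in the Appendix.

\paragraph*{Notations.}
A \emph{design} is a list $(x_i,t_i)_{i\le n}$ of covariates and treatment assignments, with $n_0\ge1$ control samples ($t_i=0$) and $n_1\ge1$ treated samples ($t_i=1$). The distinct values among the $x_i$ are called \emph{sites}, and $\X$ is the set of sites. The observed outcomes are $y_i=\mu^{t_i}(x_i)+\xi_i$. The noise $\xi$ may be zero, and its law does not depend on the outcome model $\mu=(\mu^0,\mu^1)$. The treatment effect is $\tau=\mu^1-\mu^0$. Norms are Euclidean.

\paragraph*{Assumptions.}
An \emph{embedding} is any map $\phi:\X\to\RR^k$. It \emph{carries} $\mu$ if
\[
|\mu^t(v)-\mu^t(v')|\le\|\phi(v)-\phi(v')\|\qquad\text{for all $t$ and all } v,v'\in\X .
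\]
Equivalently, $\mu^t=\nu^t\circ\phi$ for $1$-Lipschitz functions $\nu^t$. This is the hypothesis that Theorems 1 and 2 of \cite{LS25} place on each embedding, restricted to the sample. Setting the Lipschitz constant to $1$ only fixes the unit of length in latent space. An embedding carries a class $\F$ if it carries each member of $\F$.

\paragraph*{Quantity of interest.}
The distance from sample $i$ to its \emph{mirror twin} is
\[
d_\phi(i)=\min_{j:\,t_j\ne t_i}\|\phi(x_i)-\phi(x_j)\|.
\]
Given weights $\omega_i>0$, the \emph{twin cost} of a control-driven embedding $\phi_0$ and a treatment-driven embedding $\phi_1$, and that of a single embedding $\psi$, are
\begin{equation}\label{eq:cost}
C(\phi_0,\phi_1)=\sum_{i=1}^n\omega_i\,d_{\phi_{t_i}}(i)^2,\qquad C(\psi)=C(\psi,\psi).
\end{equation}
Two weightings occur in \cite{LS25}. The \emph{arm-averaged} cost $\Ca$ has $\omega_i=1/n_{t_i}$, and is the sum of the twin penalties in the two training losses. The \emph{pooled} cost $\Cp$ has $\omega_i=1/n$, and enters the PEHE bounds. For noise-free data fitted exactly by $1$-Lipschitz heads, these bounds read\footnote{The twin distances in $M_1$ are latent distances, as in the proof given in \cite{LS25}. For general heads and data, $M_1\ge4\,\Cp(\psi)$.}
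\[
M_1=8\,\Cp(\psi)\quad\text{for one space},\qquad M_2=10\,\Cp(\phi_0,\phi_1)\quad\text{for two}.
\]
This dependence cannot be avoided. When $\mu=0$, the heads $h^t=\mathrm{dist}(\cdot,\{\psi(x_j):t_j=t\})$ are $1$-Lipschitz, fit the noise-free data, and have empirical PEHE exactly $\Cp(\psi)$. We study how small the ratio $C(\psi)/C(\phi_0,\phi_1)$ can be made while $\psi$ still carries the unknown $\mu$.

\section{State of the art}\label{sec:sota}

\subsection{Shared and asymmetrical representations}
Nearest neighbors with the opposite assignment appear in the analysis of balanced representations in \cite{JSS16}. Later guarantees for a shared representation use distances between distributions \cite{SJS17} or counterfactual variance \cite{ZBS20}; see \cite{LCZ26} for many treatments. X-learners \cite{KSBY19} build one effect estimate per arm. The closest work to ours is \cite{LS25}, which builds one representation per arm, and from which we take the twin cost and the two-space architecture.

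\subsection{Limits of a change of representation}
A compressed or balanced representation may discard information \cite{JSR19,ZBS20}. Melnychuk et al.\ \cite{MFF23} bound the confounding bias that results, and Du et al.\ \cite{Du26} study the tension between overlap and information preservation. Our obstruction is different, as it applies to embeddings that express both outcome models exactly.

\subsection{Metric embeddings}
Carrying a class of models amounts to not contracting a pseudo-metric. For fixed $k\ge3$, every $n$-point metric embeds in $\RR^k$ with distortion $n^{2/k}$ up to logarithms \cite{Mat90}, and a classical volume argument rules out distortion below order $n^{1/k}$ in general. Non-contracting embeddings into the line with small average stretch are studied in \cite{DGR06}. Makarychev and Makarychev \cite{MM16} merge embeddings of two \emph{subsets} of a metric space, whereas we merge two embeddings of the same set.

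We borrow three standard tools: the volume argument, the packing of clusters scale by scale (as for ultrametrics \cite{BCIS06}), and the greedy grouping of points into clusters of prescribed minimum size (as in \cite{Agg06}).

\subsection{Discussion}
We know of no earlier result comparing the twin cost of two latent spaces with that of one. Since costs are squared distances, \cite{Mat90} yields a merging factor of about $n^{4/k}$, and no general distortion bound can yield less than order $n^{2/k}$. Reaching $n^{1/(k+1)}$ requires changing the twins and reusing the geometry of the two given embeddings.

\section{One latent space versus two}\label{sec:main}

\subsection{Intuition}
Consider $N$ control sites that share one treated twin, the \emph{hub}. Each of them is in turn the private twin of a treated \emph{leaf}. The control-driven embedding collapses the controls onto the hub. The treatment-driven embedding spreads the control--leaf pairs along a line. Both are cheap.

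A single embedding must keep the leaves apart, because their untreated outcomes are unobserved and may differ. If the controls stay near the hub, the leaves fill a ball of radius about $N^{1/k}$ and cost $N^{1+2/k}$ in total. Moving a control away is no better if it weighs as much as $N^{1+2/k}$ leaves. The total weight is then $n\approx N^{2+2/k}$, and the loss per leaf is $N^{2/k}\approx n^{1/(k+1)}$.

The merging procedure turns this example around. Whenever many groups of samples compete for room near the same cluster, it sends a light site away to serve them.

\subsection{Overview of the merging procedure}\label{sec:overview}
We describe the procedure for $K\ge2$ treatment levels $0,\dots,K-1$, each assigned to at least one sample, and $K$ embeddings $\phi_0,\dots,\phi_{K-1}$ into $\RR^k$. The model $\mu$ now has $K$ components. Costs are defined as in \eqref{eq:cost}, with
\[
d_\phi(i)^2=\sum_{s\ne t_i}\ \min_{j:\,t_j=s}\|\phi(x_i)-\phi(x_j)\|^2 .
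\]
Fix a non-empty class $\F$ carried by every $\phi_t$, and define the pseudo-metric
\[
\rho(v,v')=\sup_{\mu\in\F}\max_t|\mu^t(v)-\mu^t(v')| .
\]
An embedding carries $\F$ if and only if its distances are at least those of $\rho$.

A set of sites \emph{covers all levels} if each level is assigned to some sample located in it. Let $e_\phi(v)$ be the smallest radius such that the sites within that $\phi$-distance of $v$ cover all levels. Then
\begin{equation}\label{eq:ed}
e_\phi(x_i)^2\le d_\phi(i)^2\le(K-1)\,e_\phi(x_i)^2 .
\end{equation}
The \emph{length} and the \emph{weight} of a site are
\[
\ell_v=\min_t e_{\phi_t}(v),\qquad w_v=\frac{1}{\min_j\omega_j}\sum_{i:\,x_i=v}\omega_i\ \ge1 .
\]

The procedure has two parameters, an integer $R\ge1$ and a real $W\ge1$. A site is \emph{complete} if it covers all levels by itself, and \emph{heavy} if $w_v>W$. A heavy site is \emph{$h$-crowded} if at least $R$ heavy sites, itself included, lie within $\rho$-distance $h$ of it. We require:
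\begin{quote}
\textbf{(H)} For each $h\ge0$ there is a map $g_h$ from the $h$-crowded sites to the complete sites such that $\rho(v,g_h(v))\le4h$ and no site has more than $2R$ preimages.
\end{quote}
Condition (H) holds trivially when there are fewer than $R$ heavy sites. Only Theorem~\ref{thm:overlap} needs the general case.

\subsection{Algorithm}\label{sec:algo}
The algorithm maintains disjoint \emph{clusters} of sites. A site that belongs to a cluster is \emph{settled}. Each cluster has its own \emph{layout} in $\RR^k$, and at most $K$ \emph{anchors}, which cover all levels and are never moved. At the start, each complete site is a cluster, is its own anchor, and lies at the origin.

Let $\ell_*$ be the smallest positive length, or $1$ if there is none. Put $u_j=0$ for $j<K$ and $u_j=50^{j-K}\ell_*$ for $j\ge K$. Stage $j=0,1,\dots$ uses the scale $u=u_j$ and the embedding $\phi=\phi_{j\bmod K}$, and has four steps.

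\begin{enumerate}
\item \textbf{Packets and kits.} A site $v$ is \emph{active} if it is unsettled and $e_\phi(v)\le u$. Choose a maximal set of active sites, the \emph{leaders}, at pairwise $\phi$-distance more than $2u$. The \emph{packet} $P_z$ of a leader $z$ consists of the active sites whose nearest leader under $\phi$ is $z$, with ties broken arbitrarily. Its \emph{kit} $Q_z$ is a set of at most $K$ sites that lie within $\phi$-distance $u$ of $z$ and cover all levels.

\item \textbf{Hosts.} Apply to each packet the first rule that fits, referring to the clusters as they were at the start of the stage.
\begin{enumerate}
\item If $Q_z$ has no settled site, then $P_z\cup Q_z$ \emph{founds} a new cluster, with anchors $Q_z$ and layout $v\mapsto\phi(v)-\phi(z)$.
\item If $Q_z$ contains an anchor, the \emph{host} of $P_z$ is the cluster of one such anchor.
\item If $Q_z$ contains a $5u$-crowded site $v$, the host is the cluster of $g_{5u}(v)$, for one such $v$.
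\item Otherwise, the host is the cluster of one settled site of $Q_z$, and the packet is \emph{free}.
\end{enumerate}

\item \textbf{Batches.} Group the free packets of each host into \emph{batches} of $R$, leaving fewer than $R$ over. In each batch, choose a packet $P_z$ whose kit has no heavy site (we show that there is one). Remove the settled sites of $Q_z$ from their clusters, let $P_z\cup Q_z$ found a new cluster as in (a), and attach the other packets of the batch to it. Attach every remaining hosted packet to its host.

\item \textbf{Layout.} Place each attached packet by a translate of $\phi$. Choose the translates at distance at least $50u$ from one another and from the rest of the cluster, as specified in Appendix~\ref{app:merge}.
\end{enumerate}
Once all sites are settled, translate the layouts so that any two clusters are at distance at least $\mathrm{diam}\,\phi_0(\X)$. The result is the merged embedding $\psi$.

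\subsection{Formal guarantees}
Below, $c$ is a sufficiently large absolute constant. A \emph{learner} is any rule, possibly randomized, that returns an embedding $\psi:\X\to\RR^k$. It may use the design, the observed outcomes, the class $\F$ and the embeddings $\phi_0,\phi_1$.

The first result is the lower bound. The learner only has to carry the true model, and only with small probability.

\begin{theorem}[Separation]\label{thm:lower}
Let $k\ge1$, and consider either of the following cases:
\begin{enumerate}
\item[(a)] $C=\Ca$, arm sizes $n_0\le n_1$ are given, and $\gamma=\min\{(n_1/n_0)^{2/(k+2)},\,n_0^{2/k}\}$;
\item[(b)] $C=\Cp$, the sample size $n$ is given, and $\gamma=n^{1/(k+1)}$.
\end{enumerate}
If $\gamma\ge c$, there exist a design in $\RR^2$ of the given size, with distinct covariates in case (a), and a finite class $\F$ with the following properties. Both coordinate projections $\phi_0,\phi_1:\X\to\RR$ carry $\F$, and $C(\phi_0,\phi_1)>0$. For every learner there is a $\mu\in\F$ such that
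\[
\PP_\mu\Big(\psi\text{ carries }\mu\ \text{ and }\ C(\psi)<\frac{\gamma}{c}\,C(\phi_0,\phi_1)\Big)\le2^{-12}.
\]
\end{theorem}

For $n\ge16$, the split $n_0=\lceil n^{k/(2k+2)}\rceil$ gives $\gamma\ge n^{1/(k+1)}/3$ in case (a). Both costs therefore reach the order $n^{1/(k+1)}$. The second result shows that no example does better.

\begin{theorem}[Merging]\label{thm:upper}
Let $C$ be $\Cp$ or $\Ca$. For every design and all $\phi_0,\phi_1:\X\to\RR^k$, there is a $\psi:\X\to\RR^k$ that carries every model carried by both $\phi_0$ and $\phi_1$, and satisfies
\[
C(\psi)\le c\,n^{1/(k+1)}\,C(\phi_0,\phi_1).
\]
If $C=\Ca$, the covariates are distinct and $n_0\le n_1$, then $n^{1/(k+1)}$ can be replaced by $\min\{(n_1/n_0)^{2/(k+2)},n_0^{2/k}\}$.
\end{theorem}

Here $\psi$ depends only on the design and on $\phi_0,\phi_1$, so the theorem applies to trained embeddings. Whenever they satisfy the hypothesis of the two-space bound on the sample, $\psi$ satisfies that of the one-space bound.

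Lacombe and Sebag caution that their method is not meant for uniform assignment. For the pooled cost, the next result makes this quantitative: under strict overlap, the sample size is replaced by the inverse overlap times a logarithm.

\begin{theorem}[Overlap]\label{thm:overlap}
Let $n\ge2$, $0<\epsilon\le\frac12$, $0<\delta<1$, and
\[
\gamma=\min\{n,\ \epsilon^{-1}\log(n/\delta)\}^{1/(k+1)}.
\]
Fix the covariates and a non-empty class $\F$, then draw the $t_i\in\{0,1\}$ independently with propensities $\eta(x_i)\in[\epsilon,1-\epsilon]$.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, either an arm is empty or the following holds. For all $\phi_0,\phi_1:\X\to\RR^k$ carrying $\F$, some $\psi:\X\to\RR^k$ carrying $\F$ has $\Cp(\psi)\le c\,\gamma\,\Cp(\phi_0,\phi_1)$.
\item[(ii)] If $\delta\le1/n$ and $\gamma\ge c$, there are covariates, $\eta$, $\F$, and $\phi_0,\phi_1:\X\to\RR$ carrying $\F$, for which the following has probability greater than $\delta$. Both arms are non-empty, and every $\psi:\X\to\RR^k$ carrying $\F$ has $\Cp(\psi)\ge(\gamma/c)\,\Cp(\phi_0,\phi_1)>0$.
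\end{enumerate}
\end{theorem}

They also suggest using one latent space per level for multi-level treatments. The additional spaces do not change the exponent.

\begin{theorem}[Several levels]\label{thm:multi}
For each $K\ge2$, Theorem~\ref{thm:lower}(b) and the first assertion of Theorem~\ref{thm:upper} hold for $K$ levels and $K$ embeddings $\phi_0,\dots,\phi_{K-1}$, with $c$ replaced by a constant depending only on $K$. In the lower bound, each $\phi_t$ is one of the two coordinate projections.
\end{theorem}

Finally, repeated covariates are necessary in Theorem~\ref{thm:lower}(b).

\begin{proposition}\label{prop:two}
If the covariates are distinct and $n_0\le n_1$, the factor $c\,n^{1/(k+1)}$ in Theorem~\ref{thm:upper} can be replaced by $2$ for $\Cp$, and by $1+n_1/n_0$ for $\Ca$.
\end{proposition}

\subsection{Discussion}
The separation is not a matter of counting coordinates. Two one-dimensional spaces use two coordinates in total, yet they can beat one two-dimensional space by a factor of order $n^{1/3}$. Nor is it purely geometric. The oracle embedding $\psi=(\mu^0,\mu^1)$ carries $\mu$, and its distances are at most $\sqrt2$ times those of any embedding that carries $\mu$, so it loses a factor of at most $2$. A learner fails because it does not see the counterfactual outcomes.

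On the design of Theorem~\ref{thm:lower}(b) without noise, $M_2$ is within a factor $11$ of the minimax within-sample PEHE (Appendix~\ref{app:lower}). There, the two-space guarantee of \cite{LS25} is optimal up to a constant, while their one-space guarantee is polynomially worse for every learner. This is a statement about guarantees. We do not claim that every estimator built on one latent space has a large error.

Three further limits should be kept in mind. First, the merged embedding is a map on the sample. We do not show that it belongs to a given class of networks, or that it generalizes. Second, Theorem~\ref{thm:overlap} is shown to be tight only for $\delta\le1/n$. Third, the constant $c$ is large, so the rates do not predict the gain on a benchmark of moderate size. They do show that the gain is bounded once $k\ge\log n$, and Proposition~\ref{prop:two} gives small explicit constants for distinct covariates.

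\section{Conclusion}
The two requirements identified by Lacombe and Sebag can conflict. In the worst case, meeting both in one $k$-dimensional latent space multiplies the within-sample twin cost by a factor of order $n^{1/(k+1)}$. The factor is bounded when the dimension is logarithmic in $n$, or when the covariates are distinct and the arms are balanced.

One perspective is to require the merged embedding to be as smooth in the covariates as the two given ones. Theorem~\ref{thm:lower} still applies, but the price may be higher. Another is to find the dependence on the number of treatment levels when it grows with $n$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $r\ge1$ be an integer, and put
\[
N=8(3r)^k\ge24,\qquad G=Nr^2/4=2(3r)^kr^2 .
\]
Let $B\ge N$. For $\sigma\in\{-1,1\}^N$, define $\mu_\sigma$ by $\mu^1_\sigma=0$ and the table below. Let $\F$ be the set of these $2^N$ models.
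\begin{center}
\begin{tabular}{llll}
\hline
site & $(\phi_0,\phi_1)$ & samples & $\mu^0_\sigma$\\
\hline
hub $o$ & $(0,2)$ & one treated & $0$\\
$b_j$, $1\le j\le B$ & $(0,3j)$ & one or more controls & $0$\\
leaf $a_j$, $1\le j\le N$ & $(2j,3j+1)$ & one treated & $\sigma_j$\\
$p$ & $(-1,0)$ & one control & $1$\\
$q$ & $(-1,-1)$ & one treated & $1$\\
\hline
\end{tabular}
\end{center}
We also allow any number of \emph{fillers}. A filler is either a control sample at $p$, or a treated sample at a site $(-l,0)$ with $l\ge1$ an integer, where $\mu^0_\sigma=1$.

Consider the following $N+2$ groups of sites: the individual leaves, the set $\{o,b_1,\dots,b_B\}$, and the set of all other sites. The function $\mu^0_\sigma$ is constant on each group. In either coordinate, the group on which it vanishes is at distance at least $1$ from the others, and the others are at distance at least $2$ from one another. Hence both coordinates carry $\F$.

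\begin{lemma}\label{lem:design}
Suppose that every treated sample has weight $\omega$, and that the samples at each $b_j$ have total weight at least $G\omega$. Then $C(\phi_0,\phi_1)=(N+2)\omega$. Moreover, any $\psi:\X\to\RR^k$ with $C(\psi)<\frac{r^2}{5}C(\phi_0,\phi_1)$ carries at most $2^{N/2}$ members of $\F$.
\end{lemma}

\begin{proof}
Under $\phi_0$, each control coincides with $o$ or with $q$. Under $\phi_1$, the treated fillers coincide with $p$, while $o$, $q$ and the $N$ leaves have twin distance $1$. This gives the first claim.

Suppose that $\psi$ carries more than $2^{N/2}$ members of $\F$. Join two leaves if their $\psi$-distance is less than $2$. If $\psi$ carries $\mu_\sigma$, then $\sigma$ is constant on each connected component of this graph. So there are more than $N/2$ components. Taking one leaf from each gives a set $I$ of more than $N/2$ leaves at pairwise $\psi$-distance at least $2$.

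If the samples at some $b_j$ have twin distance at least $1$, then $C(\psi)\ge G\omega$. Assume instead that all these twin distances are less than $1$. Every treated sample other than $o$ has $|\mu^0_\sigma|=1$, so it lies at $\psi$-distance at least $1$ from each $b_j$. The twin of each $b_j$ is therefore $o$, and every control lies within distance $1$ of $\psi(o)$ or at $\psi(p)$.

Consider the leaves of $I$ with twin distance at most $r$. The open unit balls around their images are disjoint, and each is contained in the ball of radius $r+2\le3r$ around $\psi(o)$ or $\psi(p)$. By volume, there are at most $2(3r)^k=N/4$ such leaves. At least $N/4$ leaves thus have twin distance greater than $r$, and again $C(\psi)\ge G\omega$.

Since $G=Nr^2/4\ge(N+2)r^2/5$, the second claim follows.
\end{proof}

All leaves are treated, so the law of the data does not depend on $\sigma$. Draw $\sigma$ uniformly at random. It is independent of the output $\psi$ of the learner. By Lemma~\ref{lem:design}, the event
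\[
\psi\text{ carries }\mu_\sigma\quad\text{and}\quad C(\psi)<\tfrac{r^2}{5}\,C(\phi_0,\phi_1)
\]
has probability at most $2^{-N/2}\le2^{-12}$. The same bound holds for some fixed $\sigma$. It remains to fit the design to the given sizes with $r^2/5\ge\gamma/c$.

\paragraph{Case (a).} Take $r=\lfloor\sqrt\gamma/27\rfloor$. For $\gamma\ge27^2$ we have $r\ge1$ and $r\ge\sqrt\gamma/54$. Moreover,
\[
N+1\le(27r)^k\le n_0,\qquad G\le(27r)^{k+2}\le n_1/n_0 .
\]
Take $B=n_0-1$, with one sample at each $b_j$. Since $n_1\ge Gn_0\ge N+2$, we can complete the treated arm with fillers at distinct sites $(-l,0)$, $l\ge2$. Each $b_j$ has weight $1/n_0\ge G/n_1$, as the lemma requires.

\paragraph{Case (b).} Take $B=N$, with $G$ samples at each $b_j$. Since $8x+3\le3x^2$ for $x=(3r)^k\ge3$, the number of samples other than fillers is
\begin{equation}\label{eq:size}
NG+N+3\le19\,r^2(3r)^{2k}\le(4r)^{2k+2}.
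\end{equation}
Take $r=\lfloor\sqrt\gamma/4\rfloor$, which is at least $1$ and at least $\sqrt\gamma/8$ for $\gamma\ge16$. Then \eqref{eq:size} is at most $n$, and fillers complete the design. \qed

\medskip
In case (b), $\tau(a_j)=-\sigma_j$ is independent of the data, so every estimator has expected within-sample PEHE at least $N/n$ for some $\sigma$. Without noise, $M_2=10(N+2)/n\le11N/n$. This is the factor quoted in the discussion.

\subsection{Analysis of the merging procedure}\label{app:merge}

\begin{lemma}\label{lem:merge}
Under (H), the algorithm of Section~\ref{sec:algo} returns an embedding $\psi:\X\to\RR^k$ that carries $\F$ and satisfies
\[
C(\psi)\le c_K\big(R^{2/k}+W/R\big)\,C(\phi_0,\dots,\phi_{K-1}),
\]
where $c_K$ depends only on $K$.
\end{lemma}

\begin{proof}
Put $\theta=(K+3R)^{1/k}$ and $\Gamma=324\,\theta$. We show by induction that after stage $j$:
\begin{enumerate}
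\item[(I1)] each cluster has $\rho$-diameter at most $50u_j$;
\item[(I2)] its layout lies in the ball of radius $\Gamma u_j$ around the origin, and its distances are at least those of $\rho$.
\end{enumerate}
Both hold initially, with $u_{-1}=0$. Consider stage $j$ and write $u=u_j$. Since $50u_{j-1}\le u$, each cluster begins the stage with $\rho$-diameter at most $u$ and layout radius at most $\Gamma u/50$. Recall that $\rho$-distances are at most $\phi$-distances.

\emph{The stage is well defined.} By maximality of the leaders, $P_z$ lies within $\phi$-distance $2u$ of $z$. A site of $Q_z$ is within $u$ of $z$, and hence more than $u$ away from every other leader. The sets $P_z\cup Q_z$ are therefore pairwise disjoint.

Suppose that all $R$ kits of some batch contain a heavy site. Each of these kits has $\rho$-diameter at most $2u$ and meets the common host. This gives $R$ distinct heavy sites at pairwise $\rho$-distance at most $2u+u+2u$. They are $5u$-crowded, which is impossible in the kit of a free packet. So step 3 can be carried out.

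The kit of a free packet has no anchor, so anchors are never moved. In particular complete sites are never moved, and each cluster contains at most one of them.

\emph{Proof of (I1).} A cluster founded by rule (a) has $\rho$-diameter at most $4u$. A site of $P_z$ is within $\rho$-distance $3u$ of every site of $Q_z$. It is thus within $3u$ of its host under rules (b) and (d), and within $3u+20u$ of its host under rule (c). The kit of a free packet is within $2u$ of its host. Hence every cluster not founded by rule (a) lies within $23u$ of one cluster from the start of the stage. Its diameter is at most $23u+u+23u\le50u$.

\emph{Proof of (I2).} Kits are disjoint, so an existing cluster receives at most $K$ packets by rule (b) and at most $2R$ by rule (c). It also receives fewer than $R$ free packets. A new cluster receives at most $R-1$ packets. In all cases at most $K+3R=\theta^k$ packets are attached.

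Call the rest of the cluster its \emph{core}. The core is either part of an old layout or a founding set laid out by $\phi-\phi(z)$. It lies in the ball of radius $\Gamma u/2$, and its distances are at least those of $\rho$.

If $u=0$, place the whole cluster at the origin, which is allowed by (I1). Otherwise take a ball of radius $54\theta u$ whose center is at distance $\Gamma u/2+52u+54\theta u$ from the origin. Choose in it a maximal set of points at pairwise distance at least $54u$. The balls of radius $54u$ around these points cover it, so there are at least $\theta^k$ of them.

Give each attached packet $P_z$ its own point $\zeta_z$, and place $v\in P_z$ at $\zeta_z+\phi(v)-\phi(z)$. The packets are then at distance at least $50u$ from one another and from the core. By (I1), no $\rho$-distance is contracted. The layout has radius at most
\[
\Gamma u/2+52u+108\theta u+2u\le\Gamma u .
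\]

Each active site is settled during its stage and $u_j\to\infty$, so the algorithm terminates. By (I2) and the final translations, $\psi$ carries $\F$.

\emph{Cost.} If $v$ is unsettled at the start of stage $j$, then
\begin{equation}\label{eq:scale}
u_j\le50^K\ell_v .
\end{equation}
This is trivial for $j<K$. For $j\ge K$, the site was inactive during the previous $K$ stages, which used all $K$ embeddings, so $\ell_v>u_{j-K}$. This gives \eqref{eq:scale} for $j\ge2K$. For $K\le j<2K$ it gives $\ell_v>0$, hence $\ell_v\ge\ell_*$, and \eqref{eq:scale} follows again.

There are three kinds of sites.
\begin{itemize}
\item A complete site has $e_\psi(v)=0$.
\item Suppose $v$ is settled at stage $j$ and never moved. By (I2) it is within $2\Gamma u_j$ of the anchors of its cluster, so $e_\psi(v)\le2\Gamma\,50^K\ell_v$.
\item Suppose $v$ is moved at stage $j$. It belongs to the founding kit of a batch, which is laid out by a translate of $\phi$ and never moved again. Thus $e_\psi(v)\le2u_j$.
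\end{itemize}
The founding kit of a batch has at most $K$ sites, none of them heavy. By \eqref{eq:scale} and $w_z\ge1$, its contribution to $\sum_vw_ve_\psi(v)^2$ is at most
\[
4KWu_j^2\ \le\ 4K\,50^{2K}\,\frac WR\sum_{z}w_z\ell_z^2 ,
\]
where the sum runs over the $R$ leaders of the batch. A site is a leader at most once. Summing,
\[
\sum_vw_ve_\psi(v)^2\le4\cdot50^{2K}\Big(\Gamma^2+\frac{KW}{R}\Big)\sum_vw_v\ell_v^2 .
\]
We have $\Gamma^2\le324^2(K+3)^2R^{2/k}$. By \eqref{eq:ed}, $d_\psi(i)^2\le(K-1)e_\psi(x_i)^2$ and $\ell_{x_i}\le d_{\phi_{t_i}}(i)$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\F$ be the class of all models carried by both embeddings. For $m\ge1$, consider the parameters
\begin{equation}\label{eq:param}
R=\lceil m^{k/(2k+2)}\rceil,\quad W=m/R,\qquad\text{for which}\qquad R^{2/k}+W/R\le5\,m^{1/(k+1)} .
\end{equation}
If $m$ is an integer, then $R\le m$ and so $W\ge1$. For either cost, $\sum_vw_v\le2n$. With $m=2n$ there are therefore fewer than $R$ heavy sites. Condition (H) holds, and Lemma~\ref{lem:merge} gives the first assertion.

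Now let $C=\Ca$ with distinct covariates, and put $\lambda=n_1/n_0$. Treated sites have weight $1$ and control sites have weight $\lambda$. We have two choices of parameters.
\begin{itemize}
\item With $W=\lambda$ and $R=\lceil\lambda^{k/(k+2)}\rceil$, no site is heavy, and $R^{2/k}+W/R\le5\lambda^{2/(k+2)}$.
\item With $W=1$ and $R=n_0+1$, fewer than $R$ sites are heavy, and $R^{2/k}+W/R\le5n_0^{2/k}$.
\end{itemize}
The better of the two gives the second assertion. \qed

\subsection{Proof of Theorem~\ref{thm:overlap}}
\paragraph{(i).} If $\rho$ takes an infinite value, no embedding carries $\F$ and there is nothing to prove. If the minimum defining $\gamma$ is $n$, apply Theorem~\ref{thm:upper}. Otherwise use \eqref{eq:param} with
\[
m=\lceil2\epsilon^{-1}\log(n^3/\delta)\rceil\le7\epsilon^{-1}\log(n/\delta).
\]
Condition (H) does not involve the embeddings. By Lemma~\ref{lem:merge}, it suffices to show that it holds with probability at least $1-\delta$.

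Here $w_v$ is the number of samples at $v$, so heavy and crowded sites do not depend on the assignment. It is enough to construct $g_h$ when $h$ is one of the at most $n^2$ values of $\rho$. For any other $h$, use the largest value of $\rho$ below $h$.

Fix such an $h$, and let $H(v)$ be the set of heavy sites within $\rho$-distance $h$ of $v$. Choose a maximal family of $h$-crowded sites $z$ whose sets $H(z)$ are pairwise disjoint. Every crowded site outside these sets is within $2h$ of some chosen $z$; add it to the corresponding set. The resulting sets are disjoint, and each has at least $R$ sites and $\rho$-diameter at most $4h$. Split each of them into groups of between $R$ and $2R-1$ sites. If each group contains a complete site, we obtain $g_h$ by mapping the crowded sites of each group to one such site.

A heavy site has $w_v\ge2$ samples. It fails to be complete with probability at most $(1-\epsilon)^{w_v-1}\le e^{-\epsilon W/2}$. By independence, a group has no complete site with probability at most $e^{-\epsilon RW/2}=e^{-\epsilon m/2}\le\delta/n^3$. There are at most $n^3$ groups in total, and a union bound completes the proof.

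\paragraph{(ii).} Put $m=\min\{n,\log(1/\delta)/(2\epsilon)\}$. Since $\delta\le1/n$, we have $m\ge\gamma^{k+1}/4$, so $m^{1/(k+1)}\ge\gamma/2$.

Use the covariates and the class of case (b) in Appendix~\ref{app:lower}, with $r=\lfloor m^{1/(2k+2)}/4\rfloor$ and all fillers at $p$. Set $\eta=\epsilon$ at $p$ and at the $b_j$, and $\eta=1-\epsilon$ elsewhere. By \eqref{eq:size}, at most $m$ samples are not fillers. They all receive the assignment shown in the table with probability at least $(1-\epsilon)^m>e^{-2\epsilon m}\ge\delta$.

On this event Lemma~\ref{lem:design} applies, whatever the assignment of the fillers. An embedding that carries all of $\F$ then has $\Cp(\psi)\ge\frac{r^2}{5}\Cp(\phi_0,\phi_1)$. For $\gamma\ge32$ we have $r\ge1$ and $r^2/5\ge\gamma/640$. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}
For the upper bound, let $\F$ be the class of models carried by all the $\phi_t$. For either cost $\sum_vw_v\le Kn$, so Lemma~\ref{lem:merge} applies with \eqref{eq:param} and $m=Kn$.

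For the lower bound, start from case (b) of Appendix~\ref{app:lower} with $r=\lfloor(n/(K-1))^{1/(2k+2)}/4\rfloor$. Replace each control sample by $K-1$ samples at the same site, one for each level $t\ne1$. Add treated fillers to reach size $n$, which is possible by \eqref{eq:size}. For $t\ge2$, put $\phi_t=\phi_0$ and $\mu^t_\sigma=0$.

Compare this with the binary design having the same fillers. Under any embedding, $d^2$ is multiplied by $K-1$ for each sample of level $1$. Each of the $K-1$ replacements of a control sample has the same $d^2$ as that sample. So the ratio of the two costs is unchanged, and the argument of Appendix~\ref{app:lower} applies. \qed

\subsection{Proof of Proposition~\ref{prop:two}}
Let $\pi(i)$ be a mirror twin of sample $i$ under $\phi_{t_i}$. The digraph with arcs $\pi(i)\to i$ is bipartite. Richardson's theorem \cite{Ric53} states that a finite digraph with no directed cycle of odd length has a \emph{kernel}: a set $I$ of vertices such that no arc joins two members of $I$, and every vertex outside $I$ has an arc into $I$.

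Thus $\pi(i)\notin I$ for all $i\in I$, and $I_j=\{i\in I:\pi(i)=j\}$ is non-empty for all $j\notin I$. The sets $\{j\}\cup I_j$, $j\notin I$, partition the samples. As the covariates are distinct, they also partition the sites.

Define $\psi$ on $\{j\}\cup I_j$ as a translate of $\phi_{1-t_j}$, with different sets at distance at least $\mathrm{diam}\,\phi_0(\X)$. Then $\psi$ carries every model carried by both embeddings. For $i\in I_j$, both $d_\psi(i)$ and $d_\psi(j)$ are at most $d_{\phi_{t_i}}(i)$. Charging the cost of each $j\notin I$ to one member of $I_j$ gives
\[
C(\psi)\le\Big(1+\frac{\max_i\omega_i}{\min_i\omega_i}\Big)\,C(\phi_0,\phi_1).
\]
The factor equals $2$ for $\Cp$ and $1+n_1/n_0$ for $\Ca$. \qed

\begin{thebibliography}{99}

\bibitem{Agg06} G.~Aggarwal, T.~Feder, K.~Kenthapadi, S.~Khuller, R.~Panigrahy, D.~Thomas and A.~Zhu. Achieving anonymity via clustering. \emph{PODS}, 2006.

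\bibitem{BCIS06} M.~B\u{a}doiu, J.~Chuzhoy, P.~Indyk and A.~Sidiropoulos. Embedding ultrametrics into low-dimensional spaces. \emph{SoCG}, 2006.

\bibitem{DGR06} K.~Dhamdhere, A.~Gupta and R.~Ravi. Approximation algorithms for minimizing average distortion. \emph{Theory of Computing Systems} 39, 2006.

\bibitem{Du26} Y.~Du, Z.~Zhang, H.~Li, C.~Fang, J.~Xu, P.~Zhen and J.~Guo. Feasible fusion: Constrained joint estimation under structural non-overlap. arXiv:2602.22612, 2026.

\bibitem{JSS16} F.~Johansson, U.~Shalit and D.~Sontag. Learning representations for counterfactual inference. \emph{ICML}, 2016.

\bibitem{JSR19} F.~Johansson, D.~Sontag and R.~Ranganath. Support and invertibility in domain-invariant representations. \emph{AISTATS}, 2019.

\bibitem{KSBY19} S.~K\"unzel, J.~Sekhon, P.~Bickel and B.~Yu. Metalearners for estimating heterogeneous treatment effects using machine learning. \emph{PNAS} 116, 2019.

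\bibitem{LS25} A.~Lacombe and M.~Sebag. Asymmetrical latent representation for individual treatment effect modeling. arXiv:2501.14006, 2025.

\bibitem{LCZ26} W.~Liang, H.~Chi and Z.~Zhang. Causal representation learning with optimal compression under complex treatments. arXiv:2603.11907, 2026.

\bibitem{MM16} K.~Makarychev and Y.~Makarychev. A union of Euclidean metric spaces is Euclidean. arXiv:1602.08426, 2016.

\bibitem{Mat90} J.~Matou\v{s}ek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. \emph{Comment. Math. Univ. Carolinae} 31:589--600, 1990.

\bibitem{MFF23} V.~Melnychuk, D.~Frauen and S.~Feuerriegel. Bounds on representation-induced confounding bias for treatment effect estimation. arXiv:2311.11321, 2023.

\bibitem{Ric53} M.~Richardson. Solutions of irreflexive relations. \emph{Annals of Mathematics} 58:573--590, 1953.

\bibitem{SJS17} U.~Shalit, F.~Johansson and D.~Sontag. Estimating individual treatment effect: Generalization bounds and algorithms. \emph{ICML}, 2017.

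\bibitem{ZBS20} Y.~Zhang, A.~Bellot and M.~van der Schaar. Learning overlapping representations for the estimation of individualized treatment effects. \emph{AISTATS}, 2020.

\end{thebibliography}

\end{document}
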